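# The Cost of Carrying Out a Stochastic Mediator Intervention in a Survival Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng and van der Laan (2012) define natural effects on survival through an experiment in which a treated subject's mediator is drawn, at each visit, from its distribution among surviving controls with the same history. When this distribution is unknown, it has to be obtained from controls. We determine how many are needed when their mediators are observed but not manipulated, and the model is nonparametric apart from a lower bound $\delta$ on survival at each visit. For covariates and mediators with finitely many values, we give a closed formula for the smallest expected number of controls with which the intervention can be carried out exactly. One protocol attains it at every distribution. The formula is a sum over all possible mediator histories, however unlikely, and can grow exponentially with the number of visits $t_0$. Three further results hold within a single covariate stratum. For a finite mediator and a fixed number of controls, we find the minimax bias up to a universal constant. For a continuous mediator, the minimax bias over all almost surely terminating protocols is exactly $(1-\sqrt\sigma)/(1+\sqrt\sigma)$, where $\sigma=\delta^{t_0-1}$. Finally, suppose mediators can also be set in the control arm, and are unconfounded with survival there. Then for known $\delta$ an exact protocol needs at most $50/\sigma$ control-arm subjects on average, for either type of mediator.

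**Keywords:** causal mediation, survival, time-dependent mediator, stochastic intervention, mediation formula, experimental design, lower bound, exact sampling, Bernoulli factory.

## 1. INTRODUCTION

Direct and indirect effects are often defined by assigning the mediator at random, from the distribution it would have under a reference treatment (Didelez, Dawid, and Geneletti (2006), VanderWeele, Vansteelandt, and Robins (2014)). Part of the appeal of these definitions is that they describe experiments. If the mediator can be manipulated, the effect could in principle be read off a trial (Moreno-Betancur et al. (2021)). Zheng and van der Laan (2012), hereafter ZvdL, developed this approach for a survival outcome with a time-dependent mediator. In their experiment, a treated subject who is alive at a visit receives a mediator value drawn from its distribution among living controls with the same history.

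ZvdL note in their section 2.1.1 that this distribution must be supplied from outside, by a separate controlled experiment if it is unknown. In this paper we ask how large that experiment must be. With one visit and no covariates, a single control suffices, since copying that control's mediator gives an exact draw. With several visits, the control being copied may die while the treated subject still needs mediator values. Copying only survivors gives the wrong distribution whenever survival depends on the mediator.

Later work has extended the identification and estimation of these effects (Lin et al. (2017), Zheng and van der Laan (2017), Wang et al. (2023)), and has reinterpreted them through separable treatment components (Didelez (2019)). Imai, Tingley, and Yamamoto (2013) study which experimental designs identify the effects of a mediator measured once. Rudolph et al. (2018) replace the unknown mediator distribution by an estimate, and accept a target that depends on the data. To our knowledge, no lower bound has been given for the cost of the original experiment.

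The closest quantitative results concern estimation with a $k$-valued confounder, a problem with the structure of our two-visit case. Zeng et al. (2024) show that the plug-in estimator has worst-case bias of order $\min(1,k/n)$. They also prove a minimax lower bound of order $k/(n\log n)+n^{-1/2}$ for $k\lesssim n\log n$, which Tan and Syrgkanis (2026) attain under fixed overlap. Our problem requires a draw from a distribution, and its answer has no logarithmic saving.

Our main result identifies the best exact protocol for discrete data. The *relay* copies one control until that control dies, and then recruits until it finds a living control with the same history. This is a sequential form of hot deck imputation (Andridge and Little (2010)), and a close relative of the queue-based evaluator of Mandel et al. (2016). What is new is the lower bound. Among protocols that are exact over the nonparametric model, none uses fewer controls on average than the relay, at any distribution. With a binary mediator, 24 visits and a hazard of 1% per visit in both arms, the minimum is about 168,000 controls for one treated subject.

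We then work within a single covariate stratum and consider two ways of relaxing the problem. Tolerating a sufficiently small bias leaves the worst-case cost exponential in the number of visits, and for continuous mediators a fixed worst-case bias cannot be removed at all. Manipulating mediators in the control arm does help. If the randomization assumptions of ZvdL hold in that arm, and the hazard there is known to be at most 1%, the cost in the example falls below 64 subjects.

Transforming draws from an unknown distribution into exact draws from another is the subject of Bernoulli factories (Keane and O'Brien (1994), Nacu and Peres (2005)) and their multinomial extensions (Morina et al. (2022)). Canonne, Gouleakis, and Rubinfeld (2018) study approximate correction of samples under structural assumptions. Our main proof differentiates a sequential likelihood ratio identity. This device goes back to Wolfowitz (1947), and Mendo (2019) uses the resulting information inequality to bound the cost of Bernoulli factories. Our last construction uses the factory of Huber (2016).

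Section 2 treats uncensored data. Section 2.1 defines protocols, section 2.2 gives the optimal exact protocol, and section 2.3 gives the bounds for approximate protocols. Section 2.4 allows manipulation in the control arm. Section 3 extends the exact formula to right censoring and time-dependent covariates, and section 4 discusses the scope of the results. The proofs are in the appendices.

## 2. NO RIGHT CENSORING

### 2.1 Data and parameters of interest

Fix a number of visits $t_0\ge2$ and two treatment levels $a$ and $a'$. Each subject has a baseline covariate $W\in\mathscr W$. At visit $t$, a living subject has a mediator value $Z_t\in\mathscr Z$, and then either dies ($T=t$) or continues. We write $\mathbf z_t=(z_1,\dots,z_t)$ and $\mathbf z=\mathbf z_{t_0}$. Unless stated otherwise, $\mathscr W$ and $\mathscr Z$ are finite and $k\equiv|\mathscr Z|\ge2$.

A *control* is given treatment $a'$ and is otherwise left alone. Its record is $O=(W,V,\mathbf Z_V)$, where $V=\min(T,t_0)$ is the number of visits attended. The distribution $P$ of $O$ is specified by the covariate distribution $Q_W$, the mediator distributions $g(z_t\mid w,\mathbf z_{t-1})$ among the living, and the hazards $\lambda(w,\mathbf z_t)$ for $t<t_0$. Define

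$$G(\mathbf z_t\mid w)\equiv\prod_{j=1}^t g(z_j\mid w,\mathbf z_{j-1}),\qquad S(w,\mathbf z_t)\equiv\prod_{j=1}^t\{1-\lambda(w,\mathbf z_j)\}.$$

For $0<\delta<1$, let $\mathscr M(\delta)$ consist of all such distributions with $Q_W>0$ and $1-\lambda\ge\delta$. The last condition corresponds to positivity assumption P3 of ZvdL. Call a history $(w,\mathbf z_t)$ *possible* if $G(\mathbf z_t\mid w)>0$. A subject *reaches* $(w,\mathbf z_t)$ by arriving alive at visit $t+1$ with that history.

A *recipient* comes from the same population, is given treatment $a$, and has its mediators set by the investigator. Let $R(w,\mathbf z_t)$ be the probability that a recipient with covariate $w$ survives visit $t$ when its mediators are set to $\mathbf z_t$. We take $R=1$ at $t=0$. Otherwise $R$ is any $[0,1]$-valued function that is nonincreasing along each path. The parameter of interest is

$$\Psi\equiv\sum_w Q_W(w)\sum_{\mathbf z}G(\mathbf z\mid w)R(w,\mathbf z).\tag{1}$$

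Under the assumptions of their theorem 1, this is the mediation formula (6) of ZvdL. The natural direct and indirect effects are the differences between $\Psi$ and the ordinary survival probabilities of the two arms.

#### 2.1.1. Protocols

The investigator does not know $P$, but can enroll independent controls $O_1,O_2,\ldots\sim P$ and use an independent randomization variable $U$. Let $\mathscr F_n=\sigma(U,O_1,\dots,O_n)$. We ignore calendar time, so a control's whole record is available on enrollment.

For each covariate value $w$ of the recipient, a *protocol* specifies stopping times $C_1\le\dots\le C_{t_0}$ and mediator values $X_1,\dots,X_{t_0}$, where $X_t$ is $\mathscr F_{C_t}$-measurable. The stopping times must be almost surely finite under every distribution in the model.

If the recipient is alive at visit $t$, enrollment continues until there are $C_t$ controls, and the recipient's mediator is set to $X_t$. The recipient's covariate and potential survival times are independent of $U$ and the controls. The *cost* $C$ is the value of $C_t$ at the recipient's last visit, so an early death of the recipient saves controls.

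A protocol may fit any model, combine records, or assign paths that have never been observed.

#### 2.1.2. Bias and exactness

The recipient survives visit $t_0$ with probability $E_PR(W,\mathbf X)$. Define

$$\mathrm{Bias}(P)\equiv\sup_R\,\lvert E_PR(W,\mathbf X)-\Psi\rvert .$$

By taking $R=1$ before $t_0$, we can make $R(w,\mathbf z)$ any $[0,1]$-valued function. Hence $\mathrm{Bias}(P)$ is the total variation distance between the distribution of $(W,\mathbf X)$ and $Q_WG$.

A protocol is *exact* if $\mathrm{Bias}(P)=0$ throughout the model. Equivalently, $\mathbf X$ has distribution $G(\cdot\mid w)$ for every $w$ and every $P$. Thus asking that the recipient's survival indicator always be unbiased for (1) is the same as asking that the experiment of ZvdL be carried out.

### 2.2 Exact protocols

#### 2.2.1. The relay and its optimality

In the *relay*, $C_t$ is the index of the first control to reach $(w,\mathbf X_{t-1})$, and $X_t$ is that control's value of $Z_t$.

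For a possible history $(w,\mathbf z_t)$ and $j\le t$, let

$$r_j\equiv P(W=w,\ V\ge j,\ \mathbf Z_{j-1}=\mathbf z_{j-1}),\qquad b_j\equiv P(W=w,\ V\ge j,\ \mathbf Z_j=\mathbf z_j).\tag{2}$$

Then $b_j/r_j=g(z_j\mid w,\mathbf z_{j-1})$ and $r_{j+1}/b_j=1-\lambda(w,\mathbf z_j)$.

**Theorem 1.** *Let $\mathscr W$ and $\mathscr Z$ be finite. The relay is exact over $\mathscr M(\delta)$. Every protocol that is exact over $\mathscr M(\delta)$ satisfies the following at every $P\in\mathscr M(\delta)$.*

*(i) For $1\le t\le t_0$, every possible history $(w,\mathbf z_t)$ and every $\eta>0$,*

$$E_P\big\{(1+\eta)^{-C_t}\mid W=w,\mathbf X_t=\mathbf z_t\big\}\le\prod_{j=1}^{t}\frac{r_j}{r_j+\eta}\prod_{j=1}^{t-1}\frac{b_j+\eta}{b_j},\tag{3}$$

$$E_P(C_t\mid W=w,\mathbf X_t=\mathbf z_t)\ge\sum_{j=1}^t\frac1{r_j}-\sum_{j=1}^{t-1}\frac1{b_j}.\tag{4}$$

*(ii) For every $R$,*

$$E_PC\ \ge\ K(P,R)\equiv|\mathscr W|+\sum_{t=1}^{t_0-1}\ \sum_{(w,\mathbf z_t)\ \mathrm{possible}}\lambda(w,\mathbf z_t)\,\frac{R(w,\mathbf z_t)}{S(w,\mathbf z_t)}.\tag{5}$$

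*The relay attains equality in (3), (4) and (5).*

*Proof.* See appendix A2. □

The mediator probabilities enter (5) only through their support. A rare history is seldom needed, but when it is, a replacement takes correspondingly long to find. If the two arms have the same hazards, the minimum cost is $|\mathscr W|$ plus the unweighted sum of the hazards over all possible histories.

For example, take no covariates, $t_0=24$, a binary mediator with all histories possible, and hazard $0.01$ throughout both arms. Then

$$K=1+0.01\,(2^{24}-2)\approx167{,}773.\tag{6}$$

Survivors happen to be representative in this example, but an exact protocol cannot exploit that. In fact, the proof of (5) uses exactness only at distributions whose covariate probabilities and hazards are arbitrarily close to those of $P$. Knowing the hazards to within any positive error therefore does not lower the bound.

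The bound also applies to a trial with several recipients, each served by a protocol, who share the same controls. Suppose the proportion of recipients surviving is unbiased for (1) for all $P$ and $R$. Then the protocol of a randomly chosen recipient is exact, so the trial enrolls at least $K(P,R)$ controls on average.

#### 2.2.2. Many independent recipients

Controls passed over for one recipient may serve another. Fix $R$, and consider procedures that assign mediators to $m$ recipients, using $U$ and all records observed so far. Call such a procedure *jointly exact* if, under every $P\in\mathscr M(\delta)$, it terminates almost surely and the $m$ recipients' records are independent, each distributed as under an exact protocol. Let $K_m(P,R)$ be the infimum of the expected number of controls over these procedures.

**Theorem 2.** *Let $\mathscr W$ and $\mathscr Z$ be finite and $P\in\mathscr M(\delta)$. Let $K_\infty$ be the maximum of $R(w,\mathbf z_t)/S(w,\mathbf z_t)$ over possible histories with $0\le t<t_0$. Then $K_m(P,R)\ge mK_\infty$ for all $m$, and $K_m(P,R)/m\to K_\infty$.*

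*Proof.* See appendix A2. □

The cost of the first recipient is a sum over histories, whereas the long-run cost per recipient is a maximum. In example (6) the latter equals 1. An asymptotic analysis with the number of visits fixed does not reveal the initial cost.

### 2.3 Approximate protocols

For the rest of section 2 we work within one covariate stratum and drop $w$. Write $\sigma\equiv\delta^{t_0-1}$ for the smallest probability that a control attends the last visit.

#### 2.3.1. A fixed number of controls

Define

$$\varepsilon_n\equiv\min\Big\{1,\ (1-\delta)\sum_{t=1}^{t_0-1}\min\Big(1,\frac{(k/\delta)^t}{n}\Big)\Big\}.$$

**Theorem 3.** *Suppose there are no covariates. For all $k\ge2$, $t_0\ge2$, $n\ge1$ and $0<\delta<1$,*

$$2^{-15}\varepsilon_n\ \le\ \inf\ \sup_{P\in\mathscr M(\delta)}\mathrm{Bias}(P)\ \le\ \varepsilon_n,$$

*where the infimum is over protocols that use at most $n$ controls. The upper bound holds for the relay stopped at $n$ controls, with any remaining mediator values chosen arbitrarily.*

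*Proof.* See appendix A3. □

We have not optimized the constant. For $\varepsilon<2^{-15}(1-\delta)$, the number of controls necessary and sufficient for worst-case bias $\varepsilon$ is of order $(1-\delta)(k/\delta)^{t_0-1}/\varepsilon$.

The theorem also limits the g-computation estimator of ZvdL when the mediator distributions are fitted to the controls.

**Corollary 1.** *In the setting of theorem 3, let $\hat G$ be any probability distribution on mediator paths computed from $n$ controls alone. There are $P\in\mathscr M(\delta)$ and $R$ for which $\sum_{\mathbf z}\hat G(\mathbf z)R(\mathbf z)$ has absolute bias at least $2^{-15}\varepsilon_n$, although it uses the true $R$.*

*Proof.* Drawing $\mathbf X$ from $\hat G$ is a protocol. The lower bound in theorem 3 is proved over a finite set of distributions, so it holds at one of them. □

#### 2.3.2. Continuous mediators

Now let $\mathscr Z=[0,1)$. Let $\mathscr M(\delta)$ consist of all distributions whose mediators have conditional densities and whose hazards satisfy $1-\lambda\ge\delta$. Protocols may enroll any almost surely finite number of controls, even one with infinite mean.

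**Theorem 4.** *For a continuous mediator and no covariates,*

$$\inf\ \sup_{P\in\mathscr M(\delta)}\mathrm{Bias}(P)=\frac{1-\sqrt\sigma}{1+\sqrt\sigma},$$

*where the infimum is over all protocols. It is attained by copying the path of the first control who attends visit $t_0$.*

*Proof.* See appendix A3. □

In particular, no exact protocol exists. In the worst case, nothing improves on discarding the controls who die. For $\sigma=1/2$ the minimax bias in the survival probability is about $0.17$.

### 2.4 Setting mediators in the control arm

The experiment of ZvdL presupposes that mediators can be set under treatment $a$. Suppose they can also be set under $a'$. To *replay* a path $\mathbf z$ is to enroll a new subject, give treatment $a'$, set the mediators to $\mathbf z$, and record whether the subject survives the first $t_0-1$ visits. We assume:

C1. For $G$-almost every $\mathbf z$, a replay of $\mathbf z$ survives with probability $S(\mathbf z_{t_0-1})$.

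This follows from assumptions I2 and I3 of ZvdL at level $a'$, which they also impose when identifying the natural direct and indirect effects. Those assumptions allow unmeasured common causes of successive mediators. It would therefore not be valid to force a history on a control and copy its next mediator. We use replays only to observe survival.

Let $\ell=\lceil2/\sigma\rceil$. The *replay protocol* repeats the following round until a path is accepted.

1. Enroll a control. If it dies before visit $t_0$, end the round. Otherwise let $\mathbf z$ be its path.
2. Replay $\mathbf z$ until a replay survives or $\ell$ replays have been made. If $J$ replays were made, continue with probability $J/\ell$, and otherwise end the round.
3. Accept $\mathbf z$ with probability $1/\{2(1-p)\}$, where $p=\{1-S(\mathbf z_{t_0-1})\}^{\ell}$.

Although $p$ is unknown, step 3 can be performed exactly with further replays, as the proof shows.

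**Theorem 5.** *Suppose there are no covariates, the mediator is finite or continuous, $\delta$ is known, and C1 holds. The replay protocol is exact over $\mathscr M(\delta)$, and its expected number of controls and replays together is at most $50/\sigma$. Every exact protocol using controls and replays has worst-case expected cost at least $1/\sigma$.*

*Proof.* See appendix A4. □

With $\delta=0.99$, the upper bound in example (6) is below 64. Independent repetitions give independent survival indicators with mean $\Psi$. They yield an exact binomial confidence interval for (1), without estimating a hazard or a mediator density.

## 3. RIGHT CENSORING

A control can also become unusable through censoring. If the mediator distribution is conditioned on time-dependent covariates, as in Zheng and van der Laan (2017), the same happens when the control's covariates depart from the recipient's. One formula covers both cases.

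Let $L_1=W$. For $t\ge2$, let $L_t$ contain everything recorded between $Z_{t-1}$ and $Z_t$. Some values of $L_t$, such as death and censoring, end the record. Call the others *continuing*. Let $q_t=q(l_t\mid\mathbf l_{t-1},\mathbf z_{t-1})$ be the conditional distribution of $L_t$ among controls, and $q_t^a$ the corresponding distribution for the recipient. Let $\mathscr M^+$ contain all control distributions with $q_t>0$ at every continuing value.

Now $C_t$ and $X_t$ may depend on the recipient's $\mathbf l_t$. A protocol is exact if, for every $P\in\mathscr M^+$ and every fixed continuing sequence $\mathbf l_{t_0}$, it assigns $\mathbf z$ with probability $\prod_tg(z_t\mid\mathbf l_t,\mathbf z_{t-1})$. The relay copies $Z_t$ from the first control with history $(\mathbf l_t,\mathbf X_{t-1})$.

**Theorem 6.** *Suppose all variables take finitely many values. At every $P\in\mathscr M^+$, the smallest expected cost of an exact protocol is attained by the relay and equals*

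$$1+\sum_{t=1}^{t_0}\ \sum_{(\mathbf l_t,\mathbf z_{t-1})}(1-q_t)\prod_{j=1}^t\frac{q_j^a}{q_j}.\tag{7}$$

*The inner sum is over continuing histories with positive probability under $P$.*

*Proof.* See appendix A2. □

Suppose in particular that there are no time-dependent covariates and that the recipient is never censored. Let a control who survives visit $t$ be censored with probability $g_C(w,\mathbf z_t)<1$, and let $\bar G_C$ be the product of the factors $1-g_C$ along the history. Then (7) becomes

$$|\mathscr W|+\sum_{t=1}^{t_0-1}\ \sum_{(w,\mathbf z_t)\ \mathrm{possible}}\{1-(1-\lambda)(1-g_C)\}\frac{R}{S\,\bar G_C},$$

with all functions evaluated at $(w,\mathbf z_t)$. The same denominator $S\bar G_C$ appears in the mediator component of the efficient influence function (27) of ZvdL.

## 4. SUMMARY AND DISCUSSION

For discrete data and a nonparametric model, we have found the exact expected size of the control experiment needed to carry out the intervention of ZvdL. It is governed by the number of histories at which a control can be lost. Within a covariate stratum, the exponential worst-case cost persists when a sufficiently small bias is allowed, and a continuous mediator leaves a worst-case bias that no terminating protocol can remove. Under C1 and a known survival bound, both obstacles disappear once mediators can be set in the control arm. An exact target trial for these effects may therefore need to manipulate mediators in both arms, although the definition of (1) manipulates them in only one.

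These results concern carrying out the intervention, and substitution estimators of the kind in corollary 1. They do not contradict the asymptotic efficiency of the A-IPTW and TMLE estimators of ZvdL. They also rely on an unrestricted mediator process, and Markov or smoothness assumptions can lower the cost. We have not determined the optimal cost in such models, or the exact value of $K_m$ for finite $m\ge2$.

## APPENDIX A1

We collect three known tools.

**Change of measure at a stopping time** (Wald (1947)). Let the set of records be finite. Let $C$ be a stopping time that is almost surely finite under $P$ and $P'$, and let $A\in\mathscr F_C$. Summing over the values of $C$ gives

$$\Pr\nolimits_{P'}(A)\ \ge\ E_P\Big\{I_A\prod_{i=1}^{C}\frac{P'(O_i)}{P(O_i)}\Big\},\tag{8}$$

with equality if $P'\ll P$. This remains true if $\mathscr F_0$ includes further variables that are independent of the controls and have the same distribution in both cases.

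**Queues.** Attach to each history $h=(w,\mathbf z_{t-1})$ an i.i.d. sequence $\xi_1(h),\xi_2(h),\dots$ with distribution $g(\cdot\mid h)$. Take these sequences independent of each other and of the randomness determining covariates and deaths. Generate subjects one after another, giving the $j$th subject to reach $h$ the value $\xi_j(h)$.

Each value used is a previously uninspected entry, selected on the basis of the past. It therefore has conditional distribution $g(\cdot\mid h)$, and the subjects are i.i.d. with mediator distributions $g$. We may assume the controls are generated in this way. Each possible $h$ is then reached infinitely often, almost surely.

**Doubling a coin** (Huber (2016), theorem 1, with $C=2$ and $\epsilon=1/2$). There is a randomized algorithm which, given independent coins with unknown success probability $p\le1/4$, returns a coin with success probability $2p$. The number of coins it uses is a stopping time with mean at most 38.

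## APPENDIX A2

### Proof of Theorem 1

In the queue representation, the relay assigns $X_t=\xi_1(w,\mathbf X_{t-1})$. It terminates almost surely and assigns $\mathbf z$ with probability $G(\mathbf z\mid w)$, so it is exact.

Now take any exact protocol. Fix $P$, the recipient's covariate $w$, and a possible $\mathbf z_t$. Let

$$B=\{W=w,\ V\ge t,\ \mathbf Z_t=\mathbf z_t\},$$

a set of control records with probability $b_t$. Let $J$ count the records in $B$ among the first $C_t$ controls, and let $A=\{\mathbf X_t=\mathbf z_t\}$.

*Step 1: $J\ge1$ almost surely on $A$.* Obtain $P'\in\mathscr M(\delta)$ by moving all the mass $g(z_t\mid w,\mathbf z_{t-1})$ to another mediator value, leaving the other components unchanged. Exactness gives $\Pr_{P'}(A)=0$. Since $P'(o)\ge P(o)$ for $o\notin B$, (8) gives $\Pr_P(A,\ J=0)=0$.

*Step 2: making $B$ more likely.* Let

$$P_\eta=\frac{P+\eta P(\cdot\mid B)}{1+\eta}.$$

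At the initial segments $(w,\mathbf z_j)$ with $j<t$, the probability of surviving the visit changes from $r_{j+1}/b_j$ to $(r_{j+1}+\eta)/(b_j+\eta)$, which is no smaller. The set of records with any other history is contained in $B$ or disjoint from it, so its hazard is unchanged. Hence $P_\eta\in\mathscr M(\delta)$.

All the events in (2) contain $B$. Exactness at $P_\eta$ and equality in (8) therefore give

$$\prod_{j=1}^t\frac{b_j+\eta}{r_j+\eta}=\Pr\nolimits_{P_\eta}(A)=E_P\Big\{I_A\Big(1+\frac\eta{b_t}\Big)^{J}(1+\eta)^{-C_t}\Big\}.\tag{9}$$

By step 1, the right side is at least $(1+\eta/b_t)E_P\{I_A(1+\eta)^{-C_t}\}$. Dividing by $(1+\eta/b_t)\Pr_P(A)$, where $\Pr_P(A)=\prod_{j\le t}b_j/r_j$, gives (3).

Subtract both sides of (3) from 1 and divide by $\eta$. As $\eta\downarrow0$,

$$\frac{1-(1+\eta)^{-C_t}}{\eta}=\sum_{i=1}^{C_t}(1+\eta)^{-i}\ \uparrow\ C_t.$$

Monotone convergence gives (4).

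For the relay, exactly one of the first $C_t$ controls reaches $(w,\mathbf X_{t-1})$. Thus $J=1$ on $A$, and (3) and (4) are equalities.

*Step 3: averaging over the recipient.* Condition on $W$, $U$ and all the controls. The recipient's last visit is $t<t_0$ with probability $R(W,\mathbf X_{t-1})-R(W,\mathbf X_t)$, and is $t_0$ with probability $R(W,\mathbf X_{t_0-1})$. Hence $E_PC$ is a nonnegative linear combination of the conditional means in (4). The coefficients are the same for all exact protocols, so the relay minimizes $E_PC$.

It remains to evaluate the relay. We have $E_PC_1=\sum_wQ_W(w)/Q_W(w)=|\mathscr W|$. The right side of (4) does not depend on the last mediator value, so for $t<t_0$,

$$E_P(C_{t+1}-C_t\mid W=w,\mathbf X_t=\mathbf z_t)=\frac1{r_{t+1}}-\frac1{b_t}=\frac{\lambda(w,\mathbf z_t)}{Q_W(w)G(\mathbf z_t\mid w)S(w,\mathbf z_t)}.\tag{10}$$

This increment is paid when the recipient reaches $(w,\mathbf z_t)$, which has probability $Q_W(w)G(\mathbf z_t\mid w)R(w,\mathbf z_t)$. Summing gives (5). □

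### Proof of Theorem 2

Take a jointly exact procedure. Fix a possible history $h=(w,\mathbf z_t)$ with $t<t_0$, and a value $z$ with $g(z\mid h)>0$. Let $J$ and $M$ count, respectively, the enrolled controls and the recipients who reach $h$ and then have mediator $z$.

For $0<\epsilon<1$, obtain $P_\epsilon$ by multiplying $g(z\mid h)$ by $\epsilon$ and moving the removed mass to another value. Apply (8), including the recipients' covariates and potential survival times in $\mathscr F_0$. Together with joint exactness, this gives

$$\epsilon^j\Pr\nolimits_P(J=j,M=l)\le\Pr\nolimits_{P_\epsilon}(M=l)\le\binom ml\epsilon^l.$$

Letting $\epsilon\downarrow0$ shows that $J\ge M$ almost surely. Summing over $z$, at least as many controls as recipients reach $h$. If $C$ is the total number of controls, Wald's equation gives

$$Q_W(w)G(\mathbf z_t\mid w)S(h)\,E_PC\ \ge\ m\,Q_W(w)G(\mathbf z_t\mid w)R(h).$$

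Hence $K_m\ge mK_\infty$.

For the converse, treat the recipients in order. Give the $j$th recipient to reach $h$ the value $\xi_j(h)$, enrolling controls until that value has been observed. By appendix A1 this procedure is jointly exact.

Let $M_h$ be the number of recipients who reach $h$, and $\tau_h(j)$ the index of the $j$th control to do so, with $\tau_h(0)=0$. The cost is $\max_h\tau_h(M_h)$, over possible $h$. By the strong law, $\tau_h(M_h)/m\to R(h)/S(h)$ almost surely. The cost divided by $m$ is at most $\sum_h\tau_h(m)/m$, which is bounded in $L^2$. Its mean therefore converges to $K_\infty$. □

### Proof of Theorem 6

Fix the recipient's continuing values $\mathbf l_t$. Replace (2) by

$$r_j=P(\mathbf L_j=\mathbf l_j,\ \mathbf Z_{j-1}=\mathbf z_{j-1}),\qquad b_j=P(\mathbf L_j=\mathbf l_j,\ \mathbf Z_j=\mathbf z_j),$$

and let $B$ be the event defining $b_t$. Queues indexed by $(\mathbf l_t,\mathbf z_{t-1})$ show that the relay is exact.

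The distribution $P'$ of step 1 above has the same $q$ as $P$, and $P_\eta$ has the same support as $P$. Both thus belong to $\mathscr M^+$. The events defining $r_j$ and $b_j$ again contain $B$, and the required probability of $\mathbf X_t=\mathbf z_t$ is again $\prod_jb_j/r_j$. So (9) and (4) hold, with equality in (4) for the relay.

The probability that the recipient has covariates $\mathbf l_t$ and last visit $t$, when given $\mathbf z_t$, does not depend on the protocol. As in step 3, the relay is therefore optimal.

Put $C_0=b_0=1$ as a convention. For the relay, the conditional mean of $C_t-C_{t-1}$ is $1/r_t-1/b_{t-1}=(1-q_t)/r_t$. The recipient has history $(\mathbf l_t,\mathbf z_{t-1})$ with probability $r_t\prod_{j\le t}q_j^a/q_j$. Summing gives (7). □

## APPENDIX A3

### Proof of Theorem 3

Write $u_t=\min\{1,(k/\delta)^t/n\}$.

*Upper bound.* For the relay, $C_1=1$. The increment $C_{t+1}-C_t$ is positive only if the control being copied dies at visit $t$, which has probability at most $1-\delta$. By (10), its mean is at most $(1-\delta)(k/\delta)^t$. The stopped relay agrees with the exact one unless $C_{t_0}>n$, and

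$$\Pr(C_{t_0}>n)\le\sum_{t=1}^{t_0-1}E\min\Big(1,\frac{C_{t+1}-C_t}{n}\Big)\le(1-\delta)\sum_{t=1}^{t_0-1}u_t.$$

*Lower bound.* Fix a protocol, so that $\mathbf X$ is a function of $(U,O_1,\dots,O_n)$. We first prove that for each $1\le s<t_0$,

$$\sup_P\mathrm{Bias}(P)\ \ge\ (1-\delta^{t_0-s})\,u_s/6144.\tag{11}$$

*Step 1: a family of distributions.* Take $\mathscr Z=\{0,\dots,k-1\}$, and put

$$\pi=\delta^{s-1},\qquad\rho=\pi/k^{s-1},\qquad H=1-\delta^{t_0-s},$$

$$\gamma=\frac1{48}\min\Big\{\frac{\rho}{k-1},\frac1{n(1-H)}\Big\},\qquad\alpha=H\gamma,\qquad\beta=(1-H)\gamma.$$

Then

$$48n\beta\le1,\qquad\alpha+48\beta\le\rho/(k-1).\tag{12}$$

Let $P^\circ$ have uniform mediators and hazard $1-\delta$ at visits before $s$, and mediator $0$ and hazard $0$ from visit $s$ on. Call $i=\mathbf z_s$ a *cell* if $z_s\ne0$. There are $d=k^{s-1}(k-1)$ cells, and $P^\circ$ gives them no mass. For $y\in\{0,1\}$, let $x(i,y)=(i,0,\dots,0,y)$, a path of length $t_0$.

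Consider a subject who follows $x(i,y)$, arrives alive at visit $s$, and has hazard $1-\delta$ at visits $s,\dots,t_0-1$. This subject dies before visit $t_0$ with probability $H$. Let $\nu_i$ be the distribution of its record given that it does so. This distribution does not depend on $y$. Let $\omega_{i,y}$ be the point mass at the complete record with path $x(i,y)$.

For each cell choose $(\alpha_i,\beta_i,y_i)\in\{0,\alpha\}\times\{\beta,48\beta\}\times\{0,1\}$. Let $P$ be the normalization of

$$\mu=P^\circ+\sum_i(\alpha_i\nu_i+\beta_i\omega_{i,y_i}).$$

Before visit $s$, the added mass consists of survivors. Within a cell, the choice $(\alpha,\beta)$ gives hazard exactly $1-\delta$, and the other choices remove deaths or add survivors. So all $8^d$ distributions belong to $\mathscr M(\delta)$.

*Step 2: the target probabilities.* Fix a cell $i$ and the choices in all other cells, and put $v=\alpha_i+\beta_i$. Then $G(x(i,1-y_i))=0$, while $G(x(i,y_i))$ is a function $f(v)$. We claim that for $v\in\{\beta,48\beta\}$,

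$$f(v)\le\frac v\pi,\qquad\frac{\alpha}{4\pi}\le f(v+\alpha)-f(v)\le\frac\alpha\pi.\tag{13}$$

For $0\le j<s$, let $e_j$ be the total mass added to cells that share their first $j$ coordinates with $i$. By (12), $k^je_j\le\pi$. Compute the quantities (2) along $i$ under $\mu$, since normalization does not affect their ratios. We get $r_1=1+e_0$, $b_s=v$, and

$$b_j=\delta^{j-1}k^{-j}+e_j,\qquad r_{j+1}=\delta^jk^{-j}+e_j\qquad(1\le j<s).$$

Hence $f(v)=v\phi(v)$, where

$$\phi(v)=\frac1{1+e_0}\prod_{j=1}^{s-1}\frac{\delta^{j-1}+k^je_j}{\delta^j+k^je_j}.$$

This expression is nonincreasing in every $e_j$, and hence in $v$. Setting all $k^je_j$ equal to $0$, and then to $\pi$, gives $1/(2\pi)\le\phi\le1/\pi$. The two upper bounds in (13) follow.

For the lower bound, put $c=r_s-v$, which does not depend on $v$ and is at least $\rho$. Then

$$f(v)=\frac v{c+v}\prod_{j<s}\frac{b_j}{r_j}.$$

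The product equals $(c+v)\phi(v)$. It is nondecreasing in $v$, because $b_j\le r_j$ and both increase by the same amount. Since $v+\alpha\le\rho\le c$,

$$f(v+\alpha)-f(v)\ge\alpha\,\phi(v)\,\frac c{c+v+\alpha}\ge\frac\alpha{4\pi}.$$

*Step 3: a constraint on the protocol.* When $y_i=y$, let $F_y(\alpha_i,\beta_i)$ be the probability that $\mathbf X=x(i,y)$ and at least one of the $n$ controls has a complete record in cell $i$. Group the samples by the numbers $j$ of deaths and $l$ of complete records in that cell. This gives

$$F_y(\alpha_i,\beta_i)=(\tau+\alpha_i+\beta_i)^{-n}\sum_{j\ge0,\ l\ge1}c_{jl}\,\alpha_i^j\beta_i^l,$$

where $\tau\ge1$ is the $\mu$-mass outside the cell. The coefficients $c_{jl}$ are nonnegative and do not depend on $(\alpha_i,\beta_i)$.

Let $D(\beta_i)$ be the part of $F_y(\alpha,\beta_i)$ with $j\ge1$. Then

$$F_y(\alpha,\beta_i)=D(\beta_i)+\kappa(\beta_i)F_y(0,\beta_i),\qquad\kappa(\beta_i)=\Big(\frac{\tau+\beta_i}{\tau+\alpha+\beta_i}\Big)^n.$$

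Here $0\le\kappa\le1$ and $1-\kappa\le n\alpha$. Every term of $D$ has $l\ge1$, so by (12),

$$D(\beta)\le\frac1{48}\Big(\frac{\tau+\alpha+48\beta}{\tau+\alpha+\beta}\Big)^nD(48\beta)\le\frac e{48}D(48\beta)\le\frac1{16}D(48\beta).$$

For a function $F$ on the four pairs $(\alpha_i,\beta_i)$, define

$$\Lambda(F)=F(\alpha,\beta)-F(0,\beta)-\tfrac1{16}\{F(\alpha,48\beta)-\kappa(48\beta)F(0,48\beta)\}.$$

Then $\Lambda(F_y)\le D(\beta)-D(48\beta)/16\le0$. For the target $F^*(\alpha_i,\beta_i)=f(\alpha_i+\beta_i)$, however, (12) and (13) give

$$\Lambda(F^*)\ge\frac\alpha{4\pi}-\frac1{16}\Big(\frac\alpha\pi+n\alpha\,\frac{48\beta}\pi\Big)\ge\frac\alpha{8\pi}.$$

The coefficients of $\Lambda$ are at most 1 in absolute value. Therefore, for each $y$,

$$\sum_{(\alpha_i,\beta_i)}|F_y-F^*|\ge\frac\alpha{8\pi}.\tag{14}$$

*Step 4: summing over cells.* Let

$$\Delta_i=\sum_{y=0}^1|\Pr\{\mathbf X=x(i,y)\}-G(x(i,y))|.$$

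Samples with no complete record in cell $i$ have the same probability for both values of $y_i$. So, at each pair $(\alpha_i,\beta_i)$,

$$|F_y-F^*|\le|\Pr\nolimits_{y_i=y}\{\mathbf X=x(i,y)\}-F^*|+\Pr\nolimits_{y_i=1-y}\{\mathbf X=x(i,y)\}.$$

Summed over $y$, the right side is the sum of $\Delta_i$ over the two values of $y_i$. By (14), the average of $\Delta_i$ over the eight choices in cell $i$ is at least $\alpha/(32\pi)$. This holds whatever the choices in the other cells.

Since $\mathrm{Bias}(P)\ge\frac12\sum_i\Delta_i$, the average bias over the whole family is at least

$$\frac{d\alpha}{64\pi}=\frac H{3072}\min\Big\{1,\frac d{n\delta^{t_0-1}}\Big\}\ge\frac{Hu_s}{6144}.$$

The last step uses $d\ge k^s/2$. This proves (11).

*Step 5: choosing $s$.* Let $s$ be the first $t<t_0$ with $u_t=1$, or $t_0-1$ if there is none. Since $k/\delta\ge2$, we have $\sum_{t<s}u_t\le2u_s$, and so $\sum_{t<t_0}u_t\le3(t_0-s)u_s$.

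If $u_s<1$, then $s=t_0-1$ and $\varepsilon_n\le3Hu_s$. If $u_s=1$, then

$$\varepsilon_n\le3\min\{1,(1-\delta)(t_0-s)\}\le\frac{3H}{1-e^{-1}}\le5Hu_s.$$

Since $5\times6144<2^{15}$, the theorem follows from (11). □

### Proof of Theorem 4

For $0\le\theta\le1$, put $\theta'=\theta\sigma/(\theta\sigma+1-\theta)$. Differentiation shows that $\theta-\theta'$ is largest at $\theta=1/(1+\sqrt\sigma)$, where it equals $(1-\sqrt\sigma)/(1+\sqrt\sigma)$.

*Upper bound.* The path of the first control to attend visit $t_0$ has distribution proportional to $S(\mathbf z_{t_0-1})G(d\mathbf z)$, and $\sigma\le S\le1$. A set with $G$-probability $\theta$ thus receives probability at least $\theta'$. This bounds the total variation distance as required.

*Lower bound.* Take the maximizing $\theta$, and divide $[0,1)$ into equal intervals $I_1,\dots,I_d$. Draw independent variables $Y_i\sim\mathrm{Bern}(\theta)$ and $J_i$ uniform on $\{1,\dots,d\}$, for $i\le d$.

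Define $P_{Y,J}\in\mathscr M(\delta)$ as follows. The mediators before visit $t_0$ are independent and uniform. If $Z_1\in I_i$, the hazard at each of those visits is $(1-\delta)Y_i$, and $Z_{t_0}$ is uniform on $I_{J_i}$.

Let $\bar P$ be the average of $P_{Y,J}$. Under $\bar P$ the mediators are uniform and the hazards depend only on the visit. This distribution belongs to $\mathscr M(\delta)$ and does not depend on $d$. Given a protocol and $\epsilon>0$, choose $n$ with $\Pr_{\bar P}(C_{t_0}>n)\le\epsilon$.

Now draw $(Y,J)$ once and run the protocol under $P_{Y,J}$. Let $\Omega$ be the event that the first $n$ controls have their values of $Z_1$ in distinct intervals. On $\Omega$ they involve independent pairs $(Y_i,J_i)$, so their joint distribution restricted to $\Omega$ agrees with $\bar P^{\,n}$. Hence

$$\Pr(\Omega,\ C_{t_0}\le n)\ge1-\epsilon-n^2/d.$$

Let

$$A=\bigcup_{i:\,Y_i=1}\{\mathbf z:z_1\in I_i,\ z_{t_0}\in I_{J_i}\}.$$

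Its target probability is $d^{-1}\sum_iY_i$, which has mean $\theta$.

On $\Omega\cap\{C_{t_0}\le n\}$, condition on $U$ and the first $n$ controls. This fixes $\mathbf X$, say with $X_1\in I_i$. If one of these controls has $Z_1\in I_i$ and attends visit $t_0$, the conditional probability of $Y_i=1$ is $\theta'$. Otherwise $J_i$ is still uniform, and $X_{t_0}\in I_{J_i}$ has conditional probability $1/d$. It follows that

$$\Pr(\mathbf X\in A)\le\theta'+\epsilon+(n^2+1)/d.$$

The average of $\mathrm{Bias}(P_{Y,J})$ is therefore at least $\theta-\theta'-\epsilon-(n^2+1)/d$. Let $d\to\infty$, and then $\epsilon\downarrow0$. □

## APPENDIX A4

### Proof of Theorem 5

Fix the path obtained in step 1 of a round, and write $S=S(\mathbf z_{t_0-1})\ge\sigma$. Call a run of replays, stopped at the first survivor or after $\ell$ replays, a *batch*. Its mean size is $(1-p)/S\le1/\sigma$. It contains no survivor with probability

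$$p=(1-S)^\ell\le e^{-2}<1/4.$$

A batch thus supplies a $p$-coin. By appendix A1 and Wald's equation, a $2p$-coin costs at most $38/\sigma$ replays on average.

For step 3 we use a geometric series, as in Nacu and Peres (2005). Toss a fair coin, and accept on heads. On tails, toss a fresh $2p$-coin. Reject if it fails, and return to the fair coin if it succeeds. Each pass is followed by another with probability $p$. The acceptance probability and the expected number of $2p$-coins therefore both equal

$$\tfrac12\sum_{j\ge0}p^j=\frac1{2(1-p)}.$$

A round accepts a path in $d\mathbf z$ with probability

$$G(d\mathbf z)\,S\cdot\frac{1-p}{S\ell}\cdot\frac1{2(1-p)}=\frac{G(d\mathbf z)}{2\ell}.$$

So the accepted path has distribution $G$, and the mean number of rounds is $2\ell$. The mean cost of a round is at most

$$1+\int S\Big\{\frac{1-p}S+\frac{1-p}{S\ell}\cdot\frac1{2(1-p)}\cdot\frac{38}\sigma\Big\}G(d\mathbf z)\le2+\frac{19}{\ell\sigma}.$$

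Since $\ell\le3/\sigma$, Wald's equation bounds the total by $4\ell+38/\sigma\le50/\sigma$.

For the lower bound, take $R=1$, and let every control and replay have hazard $1-\delta$ at every visit before $t_0$. Consider two distributions that differ only in that $Z_{t_0}$ has disjoint supports. The observations have the same distribution under both until some control attends visit $t_0$. An exact protocol must assign $X_{t_0}$ in the correct support under each. It therefore almost surely does not finish before such a control appears, which takes $1/\sigma$ controls on average. □
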